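\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\usepackage[boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\A{\mathcal{A}}
\newcommand\B{\mathcal{B}}
\newcommand\Err{\mathcal{E}}
\renewcommand\S{\mathcal{S}}
\newcommand\KL{\mathtt{KL}}
\newcommand\hw{\widehat{w}}
\newcommand\hQ{\widehat{Q}}
\newcommand\gap{\overline{\Delta}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Linear Convergence for Natural Policy Gradient under Transfer Error Alone, at a Rate Set by the Feature Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

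\begin{abstract}
We study natural policy gradient with a $d$-dimensional linear critic in discounted Markov decision processes. Known linear rates under mean-square critic errors are governed by a distribution mismatch coefficient, which may be infinite and which also multiplies the error floor. We assume only that the critic is accurate in mean square on the states visited by one optimal policy. With a self-normalized step size and a state-dependent softmax temperature, we show that the optimality gap comes within $\epsilon$ of a mismatch-free error floor after $\widetilde{O}(d(1-\gamma)^{-2}\log(1/\epsilon))$ iterations. A projected variant plays only ordinary log-linear policies and reaches the same floor, with an iteration count that is polylogarithmic, rather than linear, in the mismatch coefficient. If the errors are uniformly small on the optimal policy's states, the new step size alone suffices. A lower bound shows that the dependence of the linear rate on $d$ is sharp, up to logarithms, for methods of this type.
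\end{abstract}

\section{Introduction}
In reinforcement learning, an agent tries to collect a large discounted reward by acting in an environment whose dynamics it does not know. Policy optimization approaches this task by repeatedly evaluating a parametrized policy and adjusting its parameters. Natural policy gradient (NPG) \citep{kakade} is a basic method of this kind. Since each evaluation is expensive, it is important to know how many are needed.

The tabular case is by now well understood. Increasing step sizes make NPG converge linearly \citep{xiao}, and the contraction factor can be as small as the discount factor $\gamma$ \citep{johnson}. Distribution-free linear rates are also known with a linear critic \citep{chen,nanda}. They rest on the sup-norm contraction of the Bellman operator, an approach that needs the critic to be accurate at all state-action pairs. Regression in a large state space does not usually provide such accuracy.

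A weaker requirement was proposed by \citet{agarwal}. They ask for a small \emph{transfer error}, that is, a small mean-square error on the states visited by the comparator policy. Under this condition, NPG with log-linear policies approaches an error floor at the rate $O(1/\sqrt{T})$. \citet{alfano}, the work closest to ours, obtain the linear rate $(1-1/\nu_\mu)^T$, where
\[\nu_\mu=\frac{1}{1-\gamma}\left\lVert\frac{d^\star_\mu}{\mu}\right\rVert_\infty\]
compares the optimal visitation distribution with the starting distribution. This comes at three costs. The coefficient $\nu_\mu$ has to be finite, the error floor is multiplied by $\nu_\mu$, and the critic has to be accurate also on the states visited by the next iterate. \citet{yuan} prove the same rate with a concentrability assumption in place of the last requirement, and \citet{ampo} treat general parametrizations under mismatch and concentrability assumptions. In all of these results the size of the state space enters through $\nu_\mu$, which can be of order $|\S|/(1-\gamma)$ for uniform $\mu$. It is infinite when $\mu$ is a single state that the optimal policy leaves.

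We show that linear convergence needs none of these three concessions, and that the feature dimension $d$ can take the place of $\nu_\mu$ in the rate. Write $H=1/(1-\gamma)$, let $A$ be the number of actions, and let $F=2H\sqrt{A}\,\varepsilon$, where $\varepsilon^2$ bounds the mean-square error of the critic. The table gives the number of iterations needed to come within $\epsilon$ of the floor. It omits constants, norm bounds, and the dependence of the logarithms of $1/\epsilon$ on $d$, $H$ and $A$.

\begin{center}\footnotesize
\begin{tabular}{llll}
\hline
 & Needed besides transfer error & Iterations & Floor\\
\hline
\citet{agarwal} & nothing & $H^2\log(A)/\epsilon^2$ & $F$\\
\citet{alfano} & $\nu_\mu<\infty$, next-iterate error & $\nu_\mu\log(1/\epsilon)$ & $\nu_\mu F$\\
\citet{yuan} & $\nu_\mu<\infty$, concentrability $C$ & $\nu_\mu\log(1/\epsilon)$ & $\nu_\mu\sqrt{C}F$\\
Theorem \ref{thm} (tempered) & nothing & $dH^2\log(A)\log(1/\epsilon)$ & $F$\\
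Theorem \ref{thm:proj} (log-linear) & $\nu_\mu<\infty$ & $d^2H^2\log^3(\nu_\mu/\epsilon)$ & $F$\\
\hline
\end{tabular}
\end{center}

Theorem \ref{thm} divides the logits of a log-linear policy by a state-dependent temperature. Theorem \ref{thm:proj} stays inside the log-linear class and improves the dependence on $\nu_\mu$ exponentially. We also treat unmodified NPG (Theorem \ref{thm:plain}) and show that the factor $d$ in the linear rate is needed (Proposition \ref{prop:lower}).

The earlier linear rates rely on approximate monotonic improvement of the iterates, which transfer error does not guarantee. We instead view NPG as one instance of exponential weights per state \citep{evendar}, and we normalize each update in the elliptical norm built from the earlier ones. The sum of the step sizes then grows geometrically, and yet every step is small relative to the losses already accumulated, at all states at once. As a result, the regret at a state is a small fraction of the loss of its best action. Optimality of the comparator bounds this loss by the discounted suboptimality at the next state, which gives a contraction.

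Several of the tools are borrowed. The temperature is a form of the self-confident tuning of \citet{auer}, and the regret is decomposed through mixability gaps as in \citet{derooij}. The determinant-trace argument is standard for linear bandits \citep{abbasi}, where weights inversely proportional to an elliptical norm have also been used \citep{he}. Ellipsoidal norms were applied to low-rank expert problems by \citet{hazan}.

Sections \ref{sec:setting} and \ref{sec:algo} describe the model and the policy updates. Section \ref{sec:main} states the results, Section \ref{sec:analysis} proves them, and Section \ref{conc} discusses what is left open.

\section{Setting}\label{sec:setting}
Let $(\S,\A,P,r,\gamma,\mu)$ be a Markov decision process (MDP) with rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and starting distribution $\mu$. The number of actions $A=|\A|\geq2$ is finite. The state space may be infinite, in which case all functions are taken to be measurable. We write $V^\pi$ and $Q^\pi$ for the value and action-value functions of a policy $\pi$. Both take values in $[0,H]$, where $H=1/(1-\gamma)$. We set $V^\pi(\mu)=\E_{s\sim\mu}V^\pi(s)$.

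Fix a stationary policy $\pi^\star$ that is optimal at every state. Let $V^\star$ be its value function and $P^\star$ its state transition kernel, and define
\[d^\star_\mu=(1-\gamma)\sum_{k\geq0}\gamma^k\mu(P^\star)^k,\qquad d^\star=d^\star_\mu\times\mathrm{Unif}_\A.\]
Neither distribution is known to the algorithm. With $\pi_s=\pi(\cdot|s)$ and $Q_s=Q(s,\cdot)$, the Bellman equations give, for every policy $\pi$ and state $s$,
\begin{equation}\label{eq:bellman}
\max_aQ^\pi(s,a)\leq V^\star(s),\qquad V^\star(s)-\langle\pi^\star_s,Q^\pi_s\rangle=\gamma P^\star(V^\star-V^\pi)(s).
\end{equation}
The performance difference lemma \citep{kl} states that
\begin{equation}\label{eq:pdl}
V^\star(\mu)-V^\pi(\mu)=H\,\E_{s\sim d^\star_\mu}\langle Q^\pi_s,\pi^\star_s-\pi_s\rangle.
\end{equation}

\subsection{Notation}
For the $t$-th iterate $\pi^t$ we write $V^t$, $Q^t$ and $\Delta_t=V^\star(\mu)-V^t(\mu)$. Given step sizes $\eta_t>0$, let
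\[\Lambda_T=\sum_{t<T}\eta_t,\qquad\gap_T=\frac{1}{\Lambda_T}\sum_{t<T}\eta_t\Delta_t.\]
Thus $\gap_T$ is the expected gap of an iterate drawn with probability proportional to its step size. We use the norms $\norm{v}_M=(v^\top Mv)^{1/2}$ and $\norm{f}_\star=(\E_{s\sim d^\star_\mu}f(s)^2)^{1/2}$. Throughout,
\[\alpha=\frac{1-\gamma}{8}.\]

\section{Natural policy gradient and exponential weights}\label{sec:algo}
\textit{Policy class} --- Let $\phi:\S\times\A\to\R^d$ be a known feature map, and write $\phi(s,p)=\sum_ap(a)\phi(s,a)$ for a distribution $p$ on $\A$. A parameter $\theta\in\R^d$ and a temperature $\beta:\S\to(0,\infty)$ define the \emph{tempered} policy
\[\pi_{\theta,\beta}(a|s)\propto\exp\big(\theta^\top\phi(s,a)/\beta(s)\big).\]
The log-linear policy is $\pi_\theta=\pi_{\theta,1}$. A tempered policy ranks the actions in the same order as $\pi_\theta$, and it is log-linear when $\beta$ is constant.

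\medskip\noindent
\textit{Natural policy gradient} --- A critic oracle receives $\pi^t$ and returns $\hw_t\in\R^d$, which defines the estimate $\hQ^t=\hw_t^\top\phi$ of $Q^t$. NPG then sets $\theta_{t+1}=\theta_t+\eta_t\hw_t$. At each state this is the exponential weights rule with gains $\eta_t\hQ^t_s$.

For $x\in\R^\A$ and $\beta>0$, the distribution $p\propto e^{x/\beta}$ maximizes $\langle p,x\rangle-\beta\,\KL(p,\mathrm{Unif}_\A)$, and the maximum is $\beta\log(\frac1A\sum_ae^{x(a)/\beta})$. Comparing with a point mass gives
\begin{equation}\label{eq:soft}
\langle p,x\rangle\geq\max_ax(a)-\beta\log A.
\end{equation}

\section{Main result}\label{sec:main}
We first give the assumption and the algorithm, and then the guarantees.

\subsection{Algorithm and transfer error}
\begin{assumption}[Transfer error]\label{ass}
The policies played by the algorithm and the outputs of the critic satisfy
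\[\E_{s,a\sim d^\star}\big[(\hQ^t(s,a)-Q^t(s,a))^2\big]\leq\varepsilon^2\qquad\forall t<T.\]
\end{assumption}
The errors may be adversarial, and they are unrestricted on states that $\pi^\star$ does not visit. Our arguments are pathwise, so with a random critic the conclusions hold on the event that the assumption does.

We also fix three scale quantities, which affect the iteration counts only through logarithms. Let $D:\S\to[1,\infty)$ be any function with $D(s)\geq\max_{a,b}\norm{\phi(s,a)-\phi(s,b)}_2$, let $B=\norm{D}_\star$, and let $W\geq1$ be an upper bound on $\norm{\hw_t}_2$ for $t<T$.

\begin{remark}[Bias and statistical errors]\label{rem:std}
Let $\rho$ be a state-action distribution, and let $d^t_\rho\geq(1-\gamma)\rho$ be the visitation distribution of $\pi^t$ started from $\rho$. Let $w_t$ be a least-squares fit of $Q^t$ under $d^t_\rho$, and let $\Sigma_v=\E_v[\phi\phi^\top]$. The assumptions of \citet{alfano} include
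\[\E_{d^\star}(Q^t-w_t^\top\phi)^2\leq\varepsilon_{\rm bias},\qquad\norm{\hw_t-w_t}^2_{\Sigma_{d^t_\rho}}\leq\varepsilon_{\rm stat},\qquad\Sigma_{d^\star}\preceq\kappa\Sigma_\rho.\]
Since $\Sigma_{d^\star}\preceq\kappa H\Sigma_{d^t_\rho}$, the triangle inequality gives Assumption \ref{ass} with
\[\varepsilon=\sqrt{\varepsilon_{\rm bias}}+\sqrt{\kappa H\varepsilon_{\rm stat}}.\]
The same three conditions bound $B$ and $W$. Project out the kernel of $\Sigma_\rho$, which leaves $\hQ^t$ unchanged $d^\star$-almost everywhere, and choose coordinates in which $\Sigma_\rho=I$. A least-squares fit is an orthogonal projection, so $\norm{\hw_t}_2\leq\sqrt H(H+\sqrt{\varepsilon_{\rm stat}})$. The smallest admissible $D$ has $D(s)^2\leq1+2\sum_a\norm{\phi(s,a)}_2^2$, so $B^2\leq1+2A\kappa d$.
\end{remark}

\begin{algorithm}[ht]
\caption{Self-normalized NPG}\label{alg}
\DontPrintSemicolon
\textbf{Input:} $h,\lambda\in(0,1]$ and the function $D$. Set $\theta_0=0$ and $M_0=I$.\;
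\For{$t=0,\dots,T-1$}{
Define $\Gamma_t(s)=\dfrac{D(s)}{\sqrt h}+\displaystyle\sum_{i<t}\eta_i\max_a\hQ^i(s,a)-\max_a\theta_t^\top\phi(s,a)$.\;
Play $\pi^t=\pi_{\theta_t,\lambda\Gamma_t}$ and obtain $\hw_t$ from the critic.\;
Set $\eta_t=\sqrt h\,/\norm{\hw_t}_{M_t^{-1}}$.\;
Update $\theta_{t+1}=\theta_t+\eta_t\hw_t$ and $M_{t+1}=M_t+\eta_t^2\hw_t\hw_t^\top$.\;
}
\end{algorithm}

The method is given in Algorithm \ref{alg}. The temperature at a state rises only when the critics seen so far disagree about the best action there. It can be evaluated on demand in $O(tdA)$ operations, so no pass over $\S$ is needed. If $\hw_t=0$ we stop and return $\pi^t$. In that case \eqref{eq:pdl} gives $\Delta_t\leq2H\,\E_{s\sim d^\star_\mu}\max_a|Q^t(s,a)-\hQ^t(s,a)|$, which is at most the error floor in each theorem below. From now on we assume $\hw_t\neq0$.

\subsection{Linear convergence}
\begin{theorem}[Linear convergence under transfer error]\label{thm}
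Run Algorithm \ref{alg} with
\[\lambda=\frac{\alpha}{2\log A},\qquad h=\frac{\alpha\lambda}{16}=\frac{(1-\gamma)^2}{2048\log A},\]
and let Assumption \ref{ass} hold. Then, for every $T\geq1$,
\[\gap_T\leq\frac{BW}{h}\,(1+h)^{-T/(2d)}+\frac{2\sqrt A\,\varepsilon}{1-\gamma}.\]
\end{theorem}
The first term falls below $\epsilon\in(0,1)$ after $O(dH^2\log A\cdot\log(BW/(h\epsilon)))$ iterations. The tuning uses only $\gamma$ and $A$. Under the conditions of Remark \ref{rem:std}, the floor equals
\[2\sqrt{\frac{A\kappa\varepsilon_{\rm stat}}{(1-\gamma)^3}}+\frac{2\sqrt{A\varepsilon_{\rm bias}}}{1-\gamma}.\]
This is the floor of \citet[Theorem 4.7]{alfano} divided by $\nu_\mu\geq H$, and it coincides with the floor of the sublinear bound of \citet{agarwal}. We know of no earlier linear rate under transfer error alone.

Our guarantees concern a drawn iterate rather than the last one. A deterministic choice is also possible. Since $\mu\leq Hd^\star_\mu$, the score $\E_{s\sim\mu}\langle\pi^t_s,\hQ^t_s\rangle$ is within $\sqrt{HA}\,\varepsilon$ of $V^t(\mu)$, so the iterate with the best score has gap at most $\gap_T+2\sqrt{HA}\,\varepsilon$.

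\subsection{Log-linear iterates}
We now remove the temperature by treating $\widetilde\pi^t=\pi_{\theta_t,\lambda\Gamma_t}$ as a target and playing a log-linear fit to it. Fitting a parametric policy to a mirror step is a familiar device \citep{ampo,lin}. Here no assumption on the fitting error is needed, because states where past fits did badly receive more weight, as in boosting \citep{freund}.

Let $\sigma$ be a known distribution on $\S$, let $\xi>0$, and put $\underline\beta=\lambda/\sqrt h$ and $Z_0\equiv1$. At iteration $t$, let $\sigma_t$ be the distribution proportional to $Z_t\sigma$. The \emph{projected variant} of Algorithm \ref{alg} plays $\pi^t=\pi_{\vartheta_t/\underline\beta}$, where
\begin{equation}\label{eq:proj}
\vartheta_t\in\argmin_{\norm{\vartheta-\theta_t}_{M_t^{-1}}\leq1/\sqrt h}\ \E_{s\sim\sigma_t}\left[\frac{\KL\big(\widetilde\pi^t_s,\pi_{\vartheta/\underline\beta}(\cdot|s)\big)}{\Gamma_t(s)}\right].
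\end{equation}
It updates $\eta_t$, $\theta_t$, $M_t$ and $\Gamma_t$ as before, and it updates the weights by the Shiryaev--Roberts recursion \citep{roberts}
\begin{equation}\label{eq:Z}
Z_{t+1}(s)=1+Z_t(s)e^{\xi y_t(s)},\qquad y_t(s)=\frac{\eta_t\langle\hQ^t_s,\widetilde\pi^t_s-\pi^t_s\rangle}{\Gamma_t(s)}.
\end{equation}
Problem \eqref{eq:proj} is convex and involves no interaction with the MDP. We assume that it is solved exactly, and we count only calls to the critic.

\begin{theorem}[Log-linear policies]\label{thm:proj}
Suppose that $d^\star_\mu\leq N\sigma$. Let $K\geq1$, let $T$ be an integer with $T\geq384\,\alpha^{-2}d^2K^2\big(K+\log(A(T+1))\big)$, and run the projected variant with
\[h=\frac{dK}{T},\qquad\lambda=\frac{\alpha}{12dK\log A},\qquad\xi=\frac{\alpha}{27dKh}.\]
If Assumption \ref{ass} holds, then
\[\gap_T\leq\big(BWT+2H^2\sqrt N\big)e^{-K/3}+\frac{2\sqrt A\,\varepsilon}{1-\gamma}.\]
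\end{theorem}
The choice $\sigma=\mu$ allows $N=\nu_\mu$. Hence $O\big(d^2H^2\log^3(\nu_\mu AdHBW/\epsilon)\big)$ evaluations of log-linear policies suffice to come within $\epsilon$ of the floor. On a finite state space one may instead take $\sigma$ uniform and $N=|\S|$, even if $\nu_\mu=\infty$.

When the errors are uniformly small on the states visited by $\pi^\star$, neither tempering nor projection is needed.

\begin{theorem}[Unmodified NPG]\label{thm:plain}
Let $D$ be constant, let $h,\lambda$ be as in Theorem \ref{thm}, and put $G=2D/\sqrt h$. In Algorithm \ref{alg}, play $\pi^t=\pi_{\theta_t/(\lambda G)}$, so that the method is log-linear NPG with step sizes $\eta_t/(\lambda G)$. Suppose that $|\hQ^t-Q^t|\leq\varepsilon_\infty$ holds $d^\star$-almost everywhere for all $t$. Stop at the first $T$, if there is one, with $H\varepsilon_\infty\Lambda_T>G/8$. For every $T\geq1$ up to and including the stopping time,
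\[\gap_T\leq\frac{DW}{h}(1+h)^{-T/(2d)}+3H\varepsilon_\infty,\]
and at the stopping time $\gap_T\leq4H\varepsilon_\infty$.
\end{theorem}

Our last result shows that the dimension has to appear in these linear rates.

\begin{proposition}[Lower bound]\label{prop:lower}
For every $n\geq2$ there is an MDP with $\gamma=1/2$, $A=2n^4$, and features of dimension $d=n+1$ and norm at most $\log A$, together with a critic for log-linear policies, with the following properties. The critic satisfies $\norm{\hw_t}_2\leq\sqrt d$, and $|\hQ^t-Q^t|\leq1/A$ on the support of $d^\star$. Every method that plays $\pi_{\theta_t}$ with $\theta_t\in\mathrm{span}\{\hw_i:i<t\}$ has $\Delta_t\geq1/(16n)$ for all $t<n$.
\end{proposition}
On these instances our error floors are $O(n^{-2})$. For such methods, a bound of the form $\mathrm{poly}(d)\,e^{-T/k}$ plus the floor therefore requires $k=\Omega(d/\log d)$. Theorems \ref{thm} and \ref{thm:plain} give $k=O(d\log d)$. As the proof shows, Algorithm \ref{alg} with constant $D$ is itself such a method on these instances.

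\section{Analysis}\label{sec:analysis}
We begin with four lemmas. They use only the updates of $\eta_t,\theta_t,M_t,\Gamma_t$, and hold whichever policies $\pi^t$ are played. For a state $s$, often omitted from the notation, define
\[\ell_t(a)=\eta_t\Big(\max_b\hQ^t(s,b)-\hQ^t(s,a)\Big)\geq0,\qquad L_t(a)=\frac{D(s)}{\sqrt h}+\sum_{i<t}\ell_i(a).\]
Then $L_t(a)+\theta_t^\top\phi(s,a)$ does not depend on $a$, and $\Gamma_t=\min_aL_t(a)$ is nondecreasing in $t$. The first lemma says that the steps are large in total but small in relative terms.

\begin{lemma}\label{lemma:step}
For every $T\geq1$,
\begin{equation}\label{eq:growth}
\Lambda_T\geq\frac{\sqrt h}{\sqrt2\,W}(1+h)^{T/(2d)}.
\end{equation}
For every $t$, every state $s$ and all actions $a,b$,
\begin{align}
\norm{\phi(s,a)-\phi(s,b)}_{M_t}&\leq\tfrac{\sqrt h}{2}\big(L_t(a)+L_t(b)\big),\label{eq:norm}\\
|\ell_t(a)-\ell_t(b)|&\leq\tfrac h2\big(L_t(a)+L_t(b)\big).\label{eq:stable}
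\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma:step}]
We have $\det M_{t+1}=(1+\eta_t^2\norm{\hw_t}^2_{M_t^{-1}})\det M_t=(1+h)\det M_t$. The arithmetic-geometric mean inequality for the eigenvalues of $M_T$ gives
\[(1+h)^{T/d}\leq\frac{\operatorname{tr}M_T}{d}\leq1+W^2\Lambda_T^2\leq\frac{2W^2\Lambda_T^2}{h},\]
where the last step uses $\Lambda_T\geq\eta_0\geq\sqrt h/W$ and $h\leq1$. This proves \eqref{eq:growth}.

Let $v=\phi(s,b)-\phi(s,a)$, which we may take to be nonzero, and let $x_t=\eta_t\hw_t^\top v=\ell_t(a)-\ell_t(b)$. By the Cauchy--Schwarz inequality, $|x_t|\leq\sqrt h\,\norm{v}_{M_t}$. Therefore
\[\norm{v}_{M_{t+1}}=\sqrt{\norm{v}_{M_t}^2+x_t^2}\leq\norm{v}_{M_t}+\frac{x_t^2}{2\norm{v}_{M_t}}\leq\norm{v}_{M_t}+\frac{\sqrt h}{2}|x_t|.\]
Since $|x_t|\leq\ell_t(a)+\ell_t(b)$ and $\norm{v}_{M_0}\leq D(s)$, induction gives \eqref{eq:norm}. Then $|x_t|\leq\sqrt h\,\norm{v}_{M_t}$ gives \eqref{eq:stable}.
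\end{proof}

The next lemma turns \eqref{eq:stable} into a regret bound. Usual small-loss bounds contain a term proportional to the largest one-step loss, which here may grow geometrically. The bound below has no such term.

\begin{lemma}\label{lemma:regret}
Let $0<\omega\leq1/8$, $\lambda\leq\omega/(2\log A)$ and $h\leq\omega\lambda/16$. Fix a state and numbers $G_0\leq\dots\leq G_T$ with $G_t\geq\Gamma_t$, and let $p_t\propto\exp(-L_t/(\lambda G_t))$. Then
\[R:=\sum_{t<T}\langle p_t,\ell_t\rangle-(\Gamma_T-\Gamma_0)\leq\omega G_T.\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma:regret}]
Put $\beta_t=\lambda G_t$ and $c=h/\lambda$. Note that $h\leq c\leq\omega/16\leq1/128$ and $1/\lambda\geq16\log A$.

\emph{Step 1: mixability gaps.} The function
\[\Phi_\beta(L)=-\beta\log\Big(\frac1A\sum_ae^{-L(a)/\beta}\Big)=\min_p\big\{\langle p,L\rangle+\beta\,\KL(p,\mathrm{Unif}_\A)\big\}\]
is nondecreasing in $\beta$. With $g_t=\langle p_t,\ell_t\rangle+\beta_t\log\langle p_t,e^{-\ell_t/\beta_t}\rangle$, it follows that
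\[\langle p_t,\ell_t\rangle-g_t=\Phi_{\beta_t}(L_{t+1})-\Phi_{\beta_t}(L_t)\leq\Phi_{\beta_{t+1}}(L_{t+1})-\Phi_{\beta_t}(L_t).\]
We sum over $t$ and use $\Phi_{\beta_0}(L_0)=\Gamma_0$ and $\Phi_{\beta_T}(L_T)\leq\Gamma_T+\beta_T\log A$ to get
\begin{equation}\label{eq:mix}
R\leq\frac\omega2G_T+\sum_{t<T}g_t.
\end{equation}

\emph{Step 2: pairs of actions.} Let $x_{ab}=|\ell_t(a)-\ell_t(b)|$. Jensen's inequality, symmetry in $(a,b)$, and the bounds $\log z\leq z-1$ and $\cosh z-1\leq z^2e^{|z|}/2$ give
\begin{align*}
g_t&\leq\beta_t\log\sum_{a,b}p_t(a)p_t(b)e^{(\ell_t(b)-\ell_t(a))/\beta_t}
\leq\beta_t\sum_{a,b}p_t(a)p_t(b)\Big(\cosh\frac{x_{ab}}{\beta_t}-1\Big)\\
&\leq\sum_{a,b:\,L_t(a)\geq L_t(b)}p_t(a)p_t(b)\,\frac{x_{ab}^2}{\beta_t}\,e^{x_{ab}/\beta_t}.
\end{align*}
Define
\[\zeta_t(a)=\frac{L_t(a)}{G_t},\qquad\psi_t(a)=c\,\zeta_t(a)e^{c\zeta_t(a)},\qquad m_t(a)=\min\{\ell_t(a),hL_t(a)\}.\]
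For a pair in the last sum, \eqref{eq:stable} gives $x_{ab}\leq hL_t(a)$, that is, $x_{ab}/\beta_t\leq c\,\zeta_t(a)$. Moreover $x_{ab}\leq\ell_t(b)$ if $\ell_t(b)\geq\ell_t(a)$, and $x_{ab}\leq m_t(a)$ otherwise. Hence
\begin{equation}\label{eq:gt}
g_t\leq\sum_ap_t(a)\psi_t(a)\big(\langle p_t,\ell_t\rangle+m_t(a)\big).
\end{equation}

\emph{Step 3: near and far actions.} If $\zeta_t(a)\leq2$, then $\psi_t(a)\leq2ce^{2c}\leq2.1c$. Suppose instead that $\zeta=\zeta_t(a)>2$. Then $p_t(a)\leq e^{-(L_t(a)-\Gamma_t)/\beta_t}\leq e^{-(\zeta-1)/\lambda}$ and $\zeta-1-h\zeta\geq\zeta/4$, so
\[p_t(a)\psi_t(a)\leq c\,\zeta e^{-\zeta/(4\lambda)}\leq c\,\zeta A^{-4\zeta}\leq\frac{c}{A\zeta^2}\leq\frac cA\,\chi(L_t(a)),\]
where $\chi(x)=\min\{1/4,G_T^2/x^2\}$. The third inequality uses $\zeta^3\leq2^{3\zeta}\leq A^{4\zeta-1}$. We insert both cases into \eqref{eq:gt}. Since $m_t\leq\ell_t$, $\chi\leq1/4$ and $2.1+2.1+1/4\leq5$, we obtain
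\[g_t\leq5c\,\langle p_t,\ell_t\rangle+\frac cA\sum_am_t(a)\chi(L_t(a)).\]

\emph{Step 4: summation.} For fixed $a$, the intervals $[L_t(a),L_t(a)+m_t(a))$ are disjoint, because $m_t(a)\leq L_{t+1}(a)-L_t(a)$. Every $x$ in the $t$-th interval satisfies $x\leq(1+h)L_t(a)$, and so $\chi(L_t(a))\leq(1+h)^2\chi(x)$. Thus
\[\sum_{t<T}m_t(a)\chi(L_t(a))\leq(1+h)^2\int_0^\infty\chi(x)\,dx=(1+h)^2G_T\leq2G_T.\]
Also $\sum_{t<T}\langle p_t,\ell_t\rangle\leq R+G_T$. Now \eqref{eq:mix} yields
\[(1-5c)R\leq\Big(\frac\omega2+7c\Big)G_T\leq\frac{15}{16}\,\omega G_T,\]
and the claim follows from $1-5c\geq15/16$.
\end{proof}

We now bring in the MDP. Let $e_t(s)$ be the difference between the largest and the smallest entry of $\hQ^t_s-Q^t_s$, and define the functions of the state
\[u=\sum_{t<T}\eta_t(V^\star-V^t),\qquad\Err=\sum_{t<T}\eta_te_t,\qquad R_T(s)=\sum_{t<T}\langle\pi^t_s,\ell_t\rangle-(\Gamma_T-\Gamma_0).\]
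Note that $0\leq u\leq H\Lambda_T$ and $\E_\mu u=\Lambda_T\gap_T$.

\begin{lemma}\label{lemma:value}
At every state,
\[u\leq\gamma P^\star u+R_T+\Err,\qquad\Gamma_T\leq\Gamma_0+\gamma P^\star u+\Err.\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma:value}]
By the identity in \eqref{eq:bellman},
\[\eta_t\big[(V^\star-V^t)-\gamma P^\star(V^\star-V^t)\big](s)=\eta_t\langle Q^t_s,\pi^\star_s-\pi^t_s\rangle\leq\langle\pi^t_s-\pi^\star_s,\ell_t\rangle+\eta_te_t(s).\]
By both parts of \eqref{eq:bellman},
\[\langle\pi^\star_s,\ell_t\rangle\leq\eta_t\Big(\max_aQ^t(s,a)-\langle\pi^\star_s,Q^t_s\rangle+e_t(s)\Big)\leq\eta_t\big(\gamma P^\star(V^\star-V^t)(s)+e_t(s)\big).\]
Each claim follows by summing one of these bounds over $t$ and using
$\Gamma_T-\Gamma_0=\min_a\sum_{t<T}\ell_t(a)\leq\sum_{t<T}\langle\pi^\star_s,\ell_t\rangle$.
\end{proof}

The last lemma combines these two inequalities. Errors propagate along $P^\star$ only, which is why no other visitation distribution appears.

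\begin{lemma}\label{lemma:prop}
Let Assumption \ref{ass} hold, and suppose that $R_T\leq\alpha\Gamma_T$ outside a set $\B\subseteq\S$. Then
\[\gap_T\leq\frac{BW}{h}(1+h)^{-T/(2d)}+2H\sqrt A\,\varepsilon+2H^2\sqrt{d^\star_\mu(\B)}.\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lemma:prop}]
We use Lemma \ref{lemma:value} outside $\B$ and $u\leq H\Lambda_T$ on $\B$. At every state,
\[u\leq(1+\alpha)\gamma P^\star u+f,\qquad f:=\alpha\Gamma_0+(1+\alpha)\Err+H\Lambda_T\mathbf 1_\B.\]
We have $1-(1+\alpha)^2\gamma\geq1-\gamma-\alpha(2+\alpha)\geq\frac{47}{64}(1-\gamma)$, and in particular $(1+\alpha)\gamma<1$. As $u$ is bounded, we may iterate the inequality. The Cauchy--Schwarz and Jensen inequalities then give
\begin{align*}
\E_\mu u&\leq\sum_{k\geq0}(1+\alpha)^k\gamma^k\,\E_{\mu(P^\star)^k}[f]\\
&\leq\Big(\sum_{k\geq0}(1+\alpha)^{2k}\gamma^k\Big)^{1/2}\Big(\sum_{k\geq0}\gamma^k\,\E_{\mu(P^\star)^k}[f^2]\Big)^{1/2}
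\leq\sqrt{\tfrac{64}{47}}\,H\norm{f}_\star\leq\tfrac65H\norm{f}_\star.
\end{align*}
Since $e_t(s)^2\leq2\sum_a(\hQ^t(s,a)-Q^t(s,a))^2$, we have $\norm{\Err}_\star\leq\sqrt{2A}\,\varepsilon\Lambda_T$. Also $\norm{\Gamma_0}_\star=B/\sqrt h$ and $\alpha H=1/8$. Therefore
\[\gap_T\leq\frac{3B}{20\sqrt h\,\Lambda_T}+\frac65\cdot\frac98\sqrt2\,H\sqrt A\,\varepsilon+\frac65H^2\sqrt{d^\star_\mu(\B)}.\]
We conclude with \eqref{eq:growth} and $\frac65\cdot\frac98\sqrt2<2$.
\end{proof}

We can now prove the results of Section \ref{sec:main}.

\begin{proof}[Proof of Theorem \ref{thm}]
At every state, $\pi^t_s\propto\exp(-L_t/(\lambda\Gamma_t))$. Lemma \ref{lemma:regret} with $G_t=\Gamma_t$ and $\omega=\alpha$ gives $R_T\leq\alpha\Gamma_T$ everywhere. Lemma \ref{lemma:prop} with $\B=\emptyset$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
The condition on $T$ reads
\begin{equation}\label{eq:h}
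h\leq\frac{\alpha^2}{384\,dK\,(K+\log A+\log(T+1))}.
\end{equation}
In particular $h\leq\alpha\lambda/32$. Also $\lambda\leq\alpha/(4\log A)$, so Lemma \ref{lemma:regret} applies to the targets $\widetilde\pi^t$ with $G_t=\Gamma_t$ and $\omega=\alpha/2$. Since $\Gamma_ty_t=\langle\pi^t_s-\widetilde\pi^t_s,\ell_t\rangle$, we get
\begin{equation}\label{eq:split}
R_T\leq\frac\alpha2\Gamma_T+\sum_{t<T}\Gamma_ty_t.
\end{equation}
It remains to control the last sum. We will use that $\underline\beta\leq\lambda\Gamma_t(s)$, which holds because $D\geq1$.

\emph{Step 1: $|y_t|\leq3h$ at every state.} Let $a_0$ minimize $L_t$, and write $\theta_t=\vartheta_t+(\theta_t-\vartheta_t)$. By \eqref{eq:soft}, the constraint in \eqref{eq:proj}, and \eqref{eq:norm},
\begin{align*}
\langle\pi^t_s,L_t\rangle-\Gamma_t&=\theta_t^\top\big(\phi(s,a_0)-\phi(s,\pi^t_s)\big)\\
&\leq\underline\beta\log A+\frac{1}{\sqrt h}\sum_a\pi^t(a|s)\norm{\phi(s,a_0)-\phi(s,a)}_{M_t}\\
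&\leq\lambda\Gamma_t\log A+\tfrac12\big(\Gamma_t+\langle\pi^t_s,L_t\rangle\big).
\end{align*}
As $\lambda\log A\leq1/2$, this gives $\langle\pi^t_s,L_t\rangle\leq4\Gamma_t$. By \eqref{eq:soft}, $\langle\widetilde\pi^t_s,L_t\rangle\leq2\Gamma_t$. Averaging \eqref{eq:stable} over $a\sim\pi^t_s$ and $b\sim\widetilde\pi^t_s$ proves the claim.

\emph{Step 2: $\E_{\sigma_t}y_t\leq2h\lambda\log A$.} Let
\[z=\E_{s\sim\sigma_t}\left[\frac{\phi(s,\widetilde\pi^t_s)-\phi(s,\pi^t_s)}{\Gamma_t(s)}\right].\]
The objective in \eqref{eq:proj} has gradient $-z/\underline\beta$ at $\vartheta_t$. Differentiation under the expectation is allowed because $D/\Gamma_t\leq\sqrt h$. By first-order optimality, $\vartheta_t$ maximizes $z^\top\vartheta$ over the ellipsoid, so
\[\frac{\norm{z}_{M_t}}{\sqrt h}=z^\top\vartheta_t-z^\top\theta_t\leq\lambda\log A+\lambda\log A.\]
Here the two terms are bounded by applying \eqref{eq:soft} to $\pi^t_s$ and to $\widetilde\pi^t_s$, respectively. Hence $\E_{\sigma_t}y_t=\eta_t\hw_t^\top z\leq\sqrt h\,\norm{z}_{M_t}\leq2h\lambda\log A$.

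\emph{Step 3: the exceptional set.} By Steps 1 and 2 and Hoeffding's lemma,
\[\E_{\sigma_t}e^{\xi y_t}\leq e^q,\qquad q:=2\xi h\lambda\log A+\tfrac92\xi^2h^2.\]
So \eqref{eq:Z} gives $\E_\sigma Z_{t+1}\leq1+e^q\,\E_\sigma Z_t$, and thus $\E_\sigma Z_T\leq(T+1)e^{Tq}$. By Markov's inequality, the set $\B=\{Z_T>(T+1)e^{Tq+K}\}$ has $\sigma(\B)\leq e^{-K}$. Unrolling \eqref{eq:Z} shows that $Z_T=\sum_{k=0}^T\exp(\xi\sum_{t=k}^{T-1}y_t)$. Outside $\B$ we therefore have, for every $k<T$,
\[\sum_{t=k}^{T-1}y_t\leq\frac{K+\log(T+1)}{\xi}+2dK\lambda\log A+\frac92dK\xi h\leq\frac\alpha2.\]
Indeed, $Th=dK$, the last two terms both equal $\alpha/6$, and the first is at most $27\alpha/384$ by \eqref{eq:h}. Set $\Gamma_{-1}=0$. Since $\Gamma_t$ is nondecreasing, outside $\B$ we have
\[\sum_{t<T}\Gamma_ty_t=\sum_{k<T}(\Gamma_k-\Gamma_{k-1})\sum_{t=k}^{T-1}y_t\leq\frac\alpha2\Gamma_T.\]
By \eqref{eq:split}, Lemma \ref{lemma:prop} applies with $d^\star_\mu(\B)\leq Ne^{-K}$. Finally, $1/h\leq T$, and $\log(1+h)\geq2h/3$ gives $(1+h)^{-T/(2d)}\leq e^{-K/3}$.
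\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Let $\norm{\cdot}_\infty$ denote the essential supremum under $d^\star_\mu$. Since $\gamma d^\star_\mu P^\star\leq d^\star_\mu$ and $\mu\leq Hd^\star_\mu$, both $\norm{P^\star u}_\infty$ and $\E_\mu u$ are at most $\norm{u}_\infty$. Also $\norm{\Err}_\infty\leq2\varepsilon_\infty\Lambda_T$.

We argue by induction on $T$. Suppose that $\norm{\Gamma_t}_\infty\leq G$ for all $t<T$, which is true for $T=1$ because $\Gamma_0=G/2$. Let $G'=\max\{G,\norm{\Gamma_T}_\infty\}$, which is finite by Lemma \ref{lemma:value}. Lemma \ref{lemma:regret}, with $G_t=G$ for $t<T$ and $G_T=G'$, gives $R_T\leq\alpha G'$ almost everywhere. By Lemma \ref{lemma:value} and the identity $1+\gamma H=H$,
\[\norm{u}_\infty\leq\frac{G'}{8}+2H\varepsilon_\infty\Lambda_T,\qquad\norm{\Gamma_T}_\infty\leq\frac G2+\frac{G'}{8}+2H\varepsilon_\infty\Lambda_T.\]
The second bound implies $G'\leq\max\{G,(4G+16H\varepsilon_\infty\Lambda_T)/7\}$. If the method does not stop at $T$, then $G'=G$ and the induction continues. Whether or not it stops, $G'\leq G+3H\varepsilon_\infty\Lambda_T$, and so
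\[\gap_T\leq\frac{G}{8\Lambda_T}+3H\varepsilon_\infty.\]
The first claim follows from \eqref{eq:growth}, and the second from the stopping rule.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The critic will reveal one coordinate per call, as in the classical lower bounds for first-order methods \citep{nesterov}. Let $\mathbf b_0,\dots,\mathbf b_n$ be the standard basis of $\R^d$, and write $\theta^{(j)}=\theta^\top\mathbf b_j$. The states are $s_1,\dots,s_n$, $v_1,\dots,v_n$, and an absorbing state with zero rewards and features. Let $\mu$ be uniform on $s_1,\dots,s_n$.
\begin{itemize}
\item At $s_j$, half of the actions are \emph{safe}. They have reward $1/2$ and feature $\mathbf b_0$, and lead to the absorbing state. The other half are \emph{risky}. They have reward $0$ and feature $\mathbf b_0-\mathbf b_j$, and lead to $v_j$.
\item From $v_j$, every action leads to the absorbing state. At $v_1$ all rewards and features are zero. At $v_j$ with $j\geq2$, two actions have reward $0$ and features $\pm(\log A)\mathbf b_{j-1}$, and the others have reward $1$ and feature $0$.
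\end{itemize}
Let $q_j$ be the probability that $\pi_\theta$ earns zero reward at $v_j$. At $s_j$, safe actions have Q-value $1/2$ and risky actions have Q-value $(1-q_j)/2$. We may therefore take $\pi^\star$ to play safe actions, so that it never visits any $v_j$.

The critic returns $\hw=\frac12(1,\widehat q_1,\dots,\widehat q_n)$. Here $\widehat q_j=0$ if $j\geq2$ and $\theta^{(j-1)}=0$, and $\widehat q_j=q_j$ otherwise. In the first case $q_j=2/A$, so the error on the support of $d^\star$ is at most $1/A$.

If $\theta_i^{(j)}=0$ for all $j>i$, then $\hw_i^{(j)}=0$ for all $j>i+1$. By induction from $\theta_0=0$, we get $\theta_t^{(j)}=0$ for all $j>t$. For $t<n$ there is thus a smallest $j\geq1$ with $\theta_t^{(j)}\leq1$. At $s_j$, a risky action is taken with probability at least $1/(1+e)>1/4$. If $j=1$, then $q_j=1$. If $j\geq2$, then $\theta_t^{(j-1)}>1$, so one zero-reward action at $v_j$ has softmax weight above $A$, and $q_j\geq1/2$. In both cases $V^\star(s_j)-V^t(s_j)\geq1/16$, and hence $\Delta_t\geq1/(16n)$.

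Finally, every output $\hw$ has nonnegative entries, so each state has one action that maximizes all the estimates. In Algorithm \ref{alg} this gives $\Gamma_t=\Gamma_0$ for all $t$. With constant $D$, its iterates are therefore log-linear and satisfy the span condition.
\end{proof}

\section{Conclusion}\label{conc}
A linear critic that is accurate in mean square along one optimal policy is enough for linear convergence. The feature dimension sets the rate, and the error floor is no larger than that of the sublinear analysis.

Some questions remain. Unlike \citet{alfano}, we do not control the last iterate, and their contraction is faster than ours when $\nu_\mu$ is small compared with $dH^2\log A$, although it leads to a larger floor. We do not know whether the factor $H^2$ can be reduced. Under mean-square errors, our guarantee for log-linear iterates is polylogarithmic in $1/\epsilon$ rather than logarithmic, and the projection may be costly to compute. It would be useful to obtain the rate of Theorem \ref{thm} in that class with a cheap update.

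\end{document}
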